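# ON THE ADMISSIBLE ADAPTATIONS OF MARKOVIAN STOCHASTIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Robbins–Monro algorithms with Markovian noise in which the length of each sampler run, or a variable tuning the gain and the sampler, is chosen from the past. The samplers are uniformly ergodic and Lipschitz, locally in the parameter, and the mean ODE is globally stable. For countable sets of decisions, we determine exactly which Borel constraints on the decision sequence make bounded trajectories converge for all such systems. They are those under which the decisions can be forecast from their own past with vanishing mean error. For closed shift-invariant constraints on finitely many decisions, this means zero topological entropy. We also answer a question of Younes. His regularity hypothesis on run lengths cannot be dropped in general, although his exponential rule does not need it for finite Gibbs fields with heat-bath samplers and regular gains.

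## 1. Introduction

Let $(\pi_\theta,\theta\in\mathbb R^d)$ be probability distributions on a space $\Omega$, let $f_\theta=f(\theta,\cdot)$ take values in $\mathbb R^d$, and put $h(\theta)=\pi_\theta f_\theta$. We want to solve $h(\theta)=0$ when $\pi_\theta$ is accessible only through a Markov chain.

At step $n$ we hold a parameter $\theta_n$ and a state $X^n$, and we take a *decision* $u_n$ in view of the past. It fixes a run length $k_n$, a gain multiplier $a(u_n)>0$ and a sampler $P_{\theta_n,u_n}$ preserving $\pi_{\theta_n}$. Starting from $Y^{n+1,0}=X^n$, we run this sampler for $k_n$ steps and set

$$\theta_{n+1}=\theta_n+\gamma_{n+1}\frac{a(u_n)}{k_n}\sum_{q=1}^{k_n}f(\theta_n,Y^{n+1,q}),\qquad X^{n+1}=Y^{n+1,k_n}.\tag{1}$$

Each decision, kept forever, gives a valid algorithm. With independent samples, one could also switch freely between decisions. With Markovian samples, $u_n$ may be correlated with $X^n$, and hence with the noise to come.

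Younes [18] let $k_n$ grow with $\theta_n$ in order to prevent explosion when ergodicity deteriorates at infinity. His theorems contain an additional hypothesis, (U3)-b or (L3)-b, which implies

$$\sum_n\gamma_n\,|k_n^{-1/2}-k_{n-1}^{-1/2}|<\infty .\tag{2}$$

In [18, §6.2] he leaves open whether such a hypothesis is needed.

Conditions of this kind are standard. They include monotone or slowly varying gains [3, 11], and diminishing [1, 16], increasingly rare [5] or waning [12] adaptation in Monte Carlo methods. The stability results of [2] rely on regular gains, and [6] allows discontinuous updates but keeps the kernels regular. These conditions ask in some sense that $u_n$ be close to $u_{n-1}$. To our knowledge, no necessary and sufficient condition has been given.

We show that what matters is whether the decisions can be *forecast*. In (2), $k_{n-1}$ may be replaced by any function of $k_0,\dots,k_{n-1}$, and summability by convergence to zero in the mean. Under the hypotheses of section 3, this ensures the convergence of bounded trajectories, and no weaker Borel constraint on $(k_n)$ does so for all systems. For gains and samplers chosen in a countable set, the exact condition is forecastability at every lag.

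Thus some schedules that switch at a positive frequency are safe, while allowing a free choice once every $T$ steps is unsafe, however large $T$ is. The necessity statements concern constraints on the decision sequence. A particular rule may still work for a particular system, or for another reason, such as a growing delay.

Several ideas come from elsewhere. Our corrector is a variant of the Poisson equation and perturbed test function methods [3, 11]; what we add is to compute it along a forecast of the future decisions. The converse uses Borel determinacy [14], in the way infinite games are used in learning theory [4]. The link between prediction and entropy is classical [7, 8, 13]. The closest analogue that we know is the theorem of Weiss and Kamae [9, 17], by which a fixed selection of positive density preserves normal sequences exactly when it is completely deterministic.

Sections 2 to 4 contain examples, hypotheses and the main theorems, which are proved in section 5. Section 6 treats boundedness and the run-length rules of [18]. Section 7 relates the rate of convergence to the forecast errors.

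## 2. Examples

**Gibbs fields.** Let $\Omega$ be finite and $\pi_\theta(x)=e^{-\langle\theta,f(x)\rangle}/Z_\theta$, where $f$ is the sufficient statistic minus its observed value. Suppose that $0$ is interior to the convex hull of $f(\Omega)$. Then $\log Z_\theta$ is strictly convex and coercive, $h=-\nabla\log Z$, and the zero of $h$ is the maximum likelihood estimator. The decision is the number of sampler steps per update.

**Adaptive gains.** The sampler is given, and $a(u_n)$ is selected from the past of the trajectory.

**Adaptive Monte Carlo.** Let kernels $P_u$ preserve a fixed law $\pi$. Take $f(\theta,x)=\varphi(x)-\theta$ with $\varphi$ bounded, $\gamma_n=1/n$, and $k_n=a=1$. Then $\theta_n$ is the empirical mean of $\varphi$, and its convergence is the strong law of large numbers for the adaptive chain.

## 3. Hypotheses

### 3.1. Basic assumptions

Decisions lie in a bounded set $U\subset\mathbb R^p$. We follow two cases in parallel.

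* **Case (R), run lengths.** $U=\{1,\frac12,\frac13,\dots\}$, $k_n=1/u_n$, $a=1$, and the sampler $P_\theta$ does not depend on $u$.
* **Case (T), tuning.** $k_n=1$, and $a$ is Lipschitz and lies between two positive constants.

The variables $\theta_n,X^n,u_n$ are measurable for a filtration $(\mathcal F_n)$. Given $\mathcal F_n$, the next run is a Markov chain with kernel $P_{\theta_n,u_n}$. Any such adapted sequence $(u_n)$ is called a *rule*. All maps are assumed measurable.

**Hypothesis (H1).** *The gains are positive and nonincreasing, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.*

The gains are fixed throughout.

### 3.2. Hypotheses on the system

Write $\|W\|$ for the supremum norm of a function on $\Omega$ and $\Delta W$ for its oscillation.

**Hypothesis (H2).** *Every $P_{\theta,u}$ preserves $\pi_\theta$. For every $R$ there are $C$ and $\lambda\in[\frac12,1)$ such that, for $|\theta|,|\theta'|\le R$, all decisions and all bounded $W$,*

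$$\Delta(P_{\theta,v_1}\cdots P_{\theta,v_t}W)\le C\lambda^t\Delta W,$$
$$\|P_{\theta,u}W-P_{\theta',u'}W\|\le C(|\theta-\theta'|+|u-u'|)\,\Delta W,$$
$$\|f_\theta\|\le C,\qquad \|f_\theta-f_{\theta'}\|\le C|\theta-\theta'|.$$

The constants may deteriorate arbitrarily fast as $R\to\infty$.

**Hypothesis (H3).** *The ODE $\dot\theta=h(\theta)$ has a globally asymptotically stable equilibrium $\hat\theta$.*

### 3.3. Hypotheses on the sequence of decisions

Let $I(n)$ be the shortest interval $\{n,n+1,\dots\}$ of integers with $\sum_{j\in I(n)}\gamma_{j+1}\ge1$. A bounded sequence $\epsilon_j\ge0$ is **negligible** if

$$\sum_{j\in I(n)}\gamma_{j+1}\epsilon_j\to0 .$$

For $\gamma_n=A/n$, this is Cesàro convergence to $0$. Since the gains decrease to $0$, negligibility is unaffected by a fixed shift of the index.

A **forecaster with lag $m$** is a sequence of maps giving a value $\hat u_n\in U$ as a function of $u_0,\dots,u_{n-m}$. A set $\mathcal K\subset U^{\mathbb N}$ is **$m$-forecastable** if one such forecaster makes $|u_n-\hat u_n|$ negligible for every sequence in $\mathcal K$.

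Condition (2) gives $1$-forecastability with $\hat u_n=u_{n-1}$. Diminishing adaptation, in the form $|u_n-u_{n-1}|\to0$, gives $m$-forecastability with $\hat u_n=u_{n-m}$.

We call $\mathcal K$ **safe** if the following holds for every system satisfying (H2) and (H3), and every rule whose decision sequence lies almost surely in $\mathcal K$: almost surely, if $(\theta_n)$ is bounded, then $\theta_n\to\hat\theta$.

## 4. Convergence theorems

**Theorem 1.** *Assume (H1)–(H3). Almost surely, $\theta_n\to\hat\theta$ on the event that $(\theta_n)$ is bounded and one of the following holds.*

1. *We are in case (R), and a given forecaster with lag $1$ has negligible errors.*
2. *We are in case (T), and given forecasters with lags $1,2,\dots$ all have negligible errors.*
3. *$u_n$ is $\mathcal F_{n-m_n}$-measurable for a deterministic sequence $m_n\to\infty$.*

By part 3, any rule can be repaired by applying its decisions with a slowly growing delay.

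**Theorem 2.** *Assume (H1). Let $U$ be countable and $\mathcal K\subset U^{\mathbb N}$ be Borel.*

1. *In case (R), $\mathcal K$ is safe if and only if it is $1$-forecastable.*
2. *In case (T), $\mathcal K$ is safe if and only if it is $m$-forecastable for every $m$.*

*If the condition fails, there are a system and a rule with values in $\mathcal K$ for which $(\theta_n)$ is bounded and $\mathbf P(\theta_n\to\hat\theta)=0$. The system has $d=1$, linear $h$, and finite-state kernels independent of $\theta$. In case (R) it has four states. In case (T) the decisions can be made to act on the gain alone, or on the sampler alone.*

With the sampler alone and $\gamma_n=1/n$, the counterexample is an adaptive Monte Carlo average. So part 2 also characterizes the constraints that ensure the strong law for all families of kernels satisfying (H2).

**Corollary 1.** *Assume (H1), in either case. Let $U_0\subset U$ be finite, and let $\mathcal K\subset U_0^{\mathbb N}$ be nonempty, closed and shift-invariant. Let $N_\ell$ be the number of words of length $\ell$ occurring in $\mathcal K$. Then $\mathcal K$ is safe if and only if its entropy $\lim\ell^{-1}\log N_\ell$ is zero.*

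For instance, the sequences $k_n=1+[(n+1)x+y]-[nx+y]$, with $x,y\in[0,1]$, have polynomially many words of each length. They form a safe set, although in general they violate (2). The two-valued sequences whose switches are at least $T$ steps apart have positive entropy, and form an unsafe set.

## 5. Proof

### 5.1. Preamble

Put $g_\theta=f_\theta-h(\theta)$ and write (1) as

$$\theta_{n+1}=\theta_n+\gamma_{n+1}\big(a(u_n)h(\theta_n)+\xi_{n+1}\big).$$

We use the theorem of Kushner and Clark [10, Theorem 2.3.1], applied along each trajectory with the gains $\gamma_{n+1}a(u_n)$. For continuous $h$ satisfying (H3), it states that a bounded trajectory converges to $\hat\theta$ provided that

$$\max_{N\in I(n)}\Big|\sum_{j=n}^{N}\gamma_{j+1}\xi_{j+1}\Big|\to0 .\tag{3}$$

Fix $R$ and consider parameters with $|\theta|\le R$. The letter $D$ denotes constants depending on the system and on $R$, which may change from line to line.

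### 5.2. The Poisson equation along a plan

A *plan* is a sequence $v=(v_0,v_1,\dots)\in U^{\mathbb N}$, and $Sv=(v_1,v_2,\dots)$ is its shift. Imagine following $v$ with the parameter frozen at $\theta$, and number the sampler steps $t=1,2,\dots$ consecutively across runs. Let $w_t$ be the weight $a/k$ of the run containing step $t$, and let $P_\theta^{[t]}$ be the product of the first $t$ kernels. Define

$$\rho_\theta^v=\sum_{t\ge1}w_t\,P_\theta^{[t]}g_\theta .$$

Each term has $\pi_\theta$-mean zero, so its norm is at most its oscillation, which is at most $D\lambda^t$. If $k$ is the run length prescribed by $v_0$, separating the first run gives

$$\rho^v_\theta=\frac{a(v_0)}{k}\sum_{q=1}^kP^q_{\theta,v_0}g_\theta+P^k_{\theta,v_0}\rho_\theta^{Sv}.\tag{4}$$

**Lemma 1.** *The function $h$ is locally Lipschitz. Uniformly over plans, $\|\rho^v_\theta\|\le D$ and $\|\rho^v_\theta-\rho^v_{\theta'}\|\le D|\theta-\theta'|$. In case (R), if $v$ and $v'$ first differ at index $j$,*

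$$\|\rho^v_\theta-\rho^{v'}_\theta\|\le D\lambda^j|v_j-v'_j|.\tag{5}$$

*In case (T),*

$$\|\rho^v_\theta-\rho^{v'}_\theta\|\le D\sum_{j\ge0}\lambda^j|v_j-v'_j|.\tag{6}$$

*Proof.* The first bound is clear. For any fixed $u$,

$$(\pi_\theta-\pi_{\theta'})W=\sum_{t\ge0}\pi_\theta(P_{\theta,u}-P_{\theta',u})P_{\theta',u}^tW,$$

so $|(\pi_\theta-\pi_{\theta'})W|\le D|\theta-\theta'|\Delta W$. Hence $h$ and $g_\theta$ are Lipschitz.

Expand $P^{[t]}_\theta g_\theta-P^{[t]}_{\theta'}g_{\theta'}$ by changing one factor at a time. This gives $t+1$ terms, each of oscillation at most $D\lambda^t|\theta-\theta'|$. The $\pi_\theta$-mean of the difference is $-(\pi_\theta-\pi_{\theta'})P^{[t]}_{\theta'}g_{\theta'}$, which obeys the same bound. Summing over $t$ proves the Lipschitz estimate.

In case (R), the weights of the two plans agree for the first $T\ge j$ sampler steps. For the next $k=\min(1/v_j,1/v_j')$ steps they differ by $|v_j-v_j'|$, and afterwards by at most $1$. So

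$$\|\rho^v_\theta-\rho^{v'}_\theta\|\le D\lambda^T\big(|v_j-v'_j|+\lambda^k\big).$$

Since $\lambda^k\le D/(k(k+1))\le D|v_j-v_j'|$, we get (5).

In case (T), suppose first that the plans differ only at index $j$. By (4) and (H2), the function $\rho_\theta^{S^jv}-\rho_\theta^{S^jv'}$ has norm at most $D|v_j-v'_j|$, and its mean is zero. The difference $\rho^v_\theta-\rho^{v'}_\theta$ is its image under $j$ kernels, so it has norm at most $D\lambda^j|v_j-v_j'|$. Changing the coordinates one by one gives (6), because plans that agree up to index $J$ have correctors within $D\lambda^J$. □

### 5.3. Convergence of the noise term

Suppose that at each time we hold an $\mathcal F_n$-measurable plan $v^n$ with $v_0^n=u_n$. The size of its revision is

$$\delta_{n+1}=\|\rho_{\theta_n}^{v^{n+1}}-\rho_{\theta_n}^{Sv^n}\|.$$

Put

$$r_n=\rho^{v^n}_{\theta_n}(X^n),\qquad M_{n+1}=\xi_{n+1}+\rho^{Sv^n}_{\theta_n}(X^{n+1})-r_n .$$

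By (4), the variables $M_{n+1}\mathbf 1_{|\theta_n|\le R}$ are bounded martingale differences. On the event $E_R=\{\sup|\theta_n|\le R\}$, Lemma 1 gives

$$\xi_{n+1}=M_{n+1}+(r_n-r_{n+1})+\epsilon_{n+1},\qquad|\epsilon_{n+1}|\le D\gamma_{n+1}+\delta_{n+1}.\tag{7}$$

On $E_R$, the series $\sum\gamma_{n+1}M_{n+1}$ converges almost surely. Summation by parts bounds $|\sum_{j=n}^N\gamma_{j+1}(r_j-r_{j+1})|$ by $D\gamma_{n+1}$. Therefore the upper limit of the left side of (3) is at most

$$\limsup_n\sum_{j\in I(n)}\gamma_{j+1}\delta_{j+1}.\tag{8}$$

*Proof of Theorem 1.* It remains to choose the plans.

1. Build $v^n$ by feeding the forecaster first with $u_0,\dots,u_n$, and then with its own outputs. If $u_{n+1}=\hat u_{n+1}$, then $v^{n+1}=Sv^n$. Otherwise these plans differ at index $0$. By (5),
$$\delta_{n+1}\le D|u_{n+1}-\hat u_{n+1}|,\tag{9}$$
so (8) vanishes.

2. Fix $m$ and $u_*\in U$. For $1\le j\le m$, let $v^n_j$ be the forecast of $u_{n+j}$ with lag $j$, and let $v^n_j=u_*$ for $j>m$. For $j<m$, both $v_j^{n+1}$ and $(Sv^n)_j$ differ from $u_{n+1+j}$ by a negligible sequence. By (6), $\delta_{n+1}$ is at most $D\lambda^m$ plus a negligible sequence, with $D$ independent of $m$. So (8) is at most $D\lambda^m$. Let $m\to\infty$.

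3. For fixed $m$ and large $n$, the plan $(u_n,\dots,u_{n+m},u_*,u_*,\dots)$ is $\mathcal F_n$-measurable. By (5) or (6), $\delta_{n+1}\le D\lambda^m$, and we conclude as in 2.

Thus (3) holds in each case. Take the union over integer $R$. □

### 5.4. A dichotomy

If no forecaster succeeds, we will find a rule that encodes coin tosses in its decisions while remaining in $\mathcal K$.

Let $\mathcal N$ be either the set of negligible sequences or, for section 7, the set of nonnegative sequences whose partial sums are $O(n^\beta)$. Both sets are Borel. In both, $\epsilon\in\mathcal N$ and $0\le\epsilon'_n\le2\epsilon_n+2^{-n}$ imply $\epsilon'\in\mathcal N$.

**Lemma 2.** *Let $U$ be countable and $\mathcal K$ Borel. Let $y_n=y_n(u_0,\dots,u_n)$ take values in a bounded countable set $V\subset\mathbb R$. Then one of the following holds.*

(i) *There are maps $\hat y_n(u_0,\dots,u_{n-1})$ such that $(|y_n-\hat y_n|)\in\mathcal N$ for every $u\in\mathcal K$.*

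(ii) *There are maps $u_n=\psi_n(e_0,\dots,e_n)$ such that, for every $e\in\{-1,1\}^{\mathbb N}$, the sequence $u$ lies in $\mathcal K$ and*
$$y_n=\bar y_n+\eta_ne_n,\qquad \eta_n\ge0,\qquad(\eta_n)\notin\mathcal N,$$
*where $\bar y_n$ and $\eta_n$ are bounded and depend only on $e_0,\dots,e_{n-1}$.*

*Proof.* Consider the following game. In round $n$, player I names $\hat y_n\in V$, and then player II names $u_n\in U$. Player I wins if $u\notin\mathcal K$ or $(|y_n-\hat y_n|)\in\mathcal N$.

By Martin's theorem [14], in a game of perfect information with countable sets of moves and a Borel winning set, one player has a winning strategy. If it is player I, we have (i).

Otherwise fix a winning strategy for II, and a position reached after $n$ rounds. For $z\in V$, let $T(z)$ be the value of $y_n$ produced by II's reply to $z$. Put $r=\inf_z|T(z)-z|$. Choose $z_1$ with $|T(z_1)-z_1|\le r+2^{-n}$, and put $z_2=T(z_1)$. Define

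$$\bar y_n=\tfrac12\big(T(z_1)+T(z_2)\big),\qquad 2\eta_n=|T(z_2)-T(z_1)|=|T(z_2)-z_2|\ge r .$$

Let I play whichever of $z_1,z_2$ gives $y_n=\bar y_n+\eta_ne_n$, and let $u_n$ be II's reply. This defines $\psi_n$ by induction.

With either move, $|y_n-\hat y_n|\le2\eta_n+2^{-n}$. Since II wins every such play, $u\in\mathcal K$ and $(\eta_n)\notin\mathcal N$. □

### 5.5. End of the proof of Theorem 2

Sufficiency follows from Theorem 1. Suppose now that the condition fails, and let $m$ be the smallest lag at which $\mathcal K$ is not forecastable. In case (R), $m=1$.

*Choice of the rule.* For a coordinate $c:U\to\mathbb R$, let $y_n$ be the $c$-coordinate of a successful forecast of $u_{n+m-1}$ with lag $m-1$. When $m=1$, take $y_n=c(u_n)$. Thus $y_n$ is a function of $u_0,\dots,u_n$, and $|c(u_{n+m-1})-y_n|$ is negligible on $\mathcal K$.

If alternative (i) of Lemma 2 held for every coordinate, we would have forecasts in $\mathbb R^p$ with lag $m$ and negligible errors. Moving them to nearly closest points of $U$ would make $\mathcal K$ $m$-forecastable. So (ii) holds for some coordinate $c$.

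*The system.* Let $\Omega=\{-1,1\}^{m+1}$, with states $x=(s,e^1,\dots,e^m)$. For $|b|\le1$, let $P^{(b)}$ draw a new sign $s$ with mean $be^1$, and replace $(e^1,\dots,e^m)$ by $(e^2,\dots,e^m,e')$, where $e'$ is a fresh fair sign. These kernels preserve the uniform law, and any product of $m+1$ of them reaches it exactly.

Put $f(\theta,x)=s-\Lambda\theta$ with $\Lambda>0$, so that $h(\theta)=-\Lambda\theta$. We use one of three versions.

* In case (R), the sampler is $P^{(1)}$, and we set $\alpha=1$.
* In case (T) with the sampler alone, $a=1$ and $P_u=P^{(\alpha c(u))}$.
* In case (T) with the gain alone, the sampler is $P^{(1)}$ and $a=1+\alpha c$.

In the last two versions, $\alpha>0$ is chosen so that $|\alpha c|\le\frac12$. Hypotheses (H2) and (H3) hold.

Start from the uniform law. In every version $X^n=(s,e_n,\dots,e_{n+m-1})$, where the $e_j$ are independent fair signs. Hence

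$$u_n=\psi_n(e_{m-1},\dots,e_{n+m-1})$$

is a rule with values in $\mathcal K$.

*Failure of convergence.* In all three versions,

$$\theta_{j+1}=\theta_j+\gamma_{j+1}\big(-\Lambda a(u_j)\theta_j+\alpha c(u_j)e_j+N_{j+1}\big),\tag{10}$$

where the $N_{j+1}$ are bounded martingale differences for a suitable filtration. In the third version, $N_{j+1}=e_j$. The sequence $(\theta_j)$ is bounded, since $\gamma_{j+1}\Lambda a(u_j)\le1$ eventually. With $n=j-m+1$,

$$c(u_j)e_j=\big(c(u_j)-y_n\big)e_j+\bar y_ne_j+\eta_n .\tag{11}$$

The first term has negligible absolute value. The second is a martingale difference, because $\bar y_n$ depends only on signs preceding $e_j$.

Sum (10) over the intervals $I(\cdot)$. The martingale contributions tend to zero almost surely. So on the event $\theta_j\to0$, the sequence $(\eta_n)$ would be negligible, which (ii) excludes. □

### 5.6. Proof of Corollary 1

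We may take forecasts in $U_0$, and errors are then comparable to indicators of mistakes. A forecaster with lag $1$, iterated, gives one with lag $m$, and each original mistake spoils at most $m$ forecasts. In case (T), only the restriction of the system to $U_0$ matters for sufficiency. By Theorem 1 and the construction of §5.5, it therefore suffices to prove that $1$-forecastability is equivalent to zero entropy.

*Suppose the entropy is zero.* Cut time into blocks of nondecreasing lengths $\ell_i\to\infty$, with $\ell_{i+1}\le\ell_i+1$, and $\ell_i\gamma_i\le1$ for large $i$. Within block $i$, consider the words of length $\ell_i$ that occur in $\mathcal K$ and agree with the decisions seen so far in this block. Forecast their most frequent next letter, as in the halving algorithm [13].

Each mistake at least halves the number of these words, so there are at most $\log_2N_{\ell_i}$ mistakes. Their total weight is at most $2\ell_i^{-1}\log_2N_{\ell_i}=o(1)$ times the sum of the gains over block $i-1$. These sums are eventually at most $1$, so the mistakes are negligible.

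*Conversely, suppose a forecaster succeeds.* For a sequence in $\mathcal K$, let $L_n$ count the mistakes before time $n$. Negligibility makes the weighted count $o(\sum_{j\le n}\gamma_j)$. Summation by parts then gives $\liminf L_n/n=0$.

We finish with Furstenberg's covering argument [8]. Fix $s>0$. For small $\epsilon$ and large $\ell$, at most $e^{s\ell/2}$ words of length $\ell$ cause at most $\epsilon\ell$ mistakes, since a word is determined by the positions and letters of its mistakes. Every sequence in $\mathcal K$ has arbitrarily long prefixes of this kind.

By compactness, there is a finite set $\mathcal W$ of such words, containing a prefix of every sequence in $\mathcal K$, with $\sum_{w\in\mathcal W}e^{-s|w|}\le\frac12$. By shift invariance, every sequence in $\mathcal K$ is a concatenation of words of $\mathcal W$. The sum of $e^{-s\cdot\text{length}}$ over all nonempty finite concatenations is at most $1$. Hence $N_\ell\le e^{s(\ell+\max_{\mathcal W}|w|)}$, and the entropy is at most $s$. □

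## 6. Remarks on the choice of run lengths

We are in case (R) throughout this section, and (H1) is assumed.

### 6.1. Boundedness

With enough inward drift, boundedness requires no regularity of $(k_n)$. The following is a standard supermartingale argument. Put $\tau(\theta)=\sum_{t\ge1}\|P_\theta^tg_\theta\|$.

**Proposition 1.** *Suppose $\|f_\theta\|\le C(1+|\theta|)$. Let $\mathcal L\ge0$ be $C^2$ with bounded Hessian, and $|\theta|^2\le C(1+\mathcal L)$. Suppose that $k_n\ge\kappa(\theta_n)$, where, outside a compact set,*

$$\langle\nabla\mathcal L,h\rangle+|\nabla\mathcal L|\,\tau/\kappa\le0 .$$

*Then $(\theta_n)$ is almost surely bounded.*

*Proof.* Choose $A$ such that $\{\mathcal L\le A\}$ contains the compact set. Let $\phi$ be smooth and nondecreasing, zero on $[0,A]$ and of slope $1$ beyond $A+1$. Then $V=\phi(\mathcal L)$ has bounded Hessian. Since $|\mathbf E(\xi_{n+1}\mid\mathcal F_n)|\le\tau(\theta_n)/k_n$,

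$$\mathbf E\big(V(\theta_{n+1})\mid\mathcal F_n\big)\le(1+C'\gamma_{n+1}^2)V(\theta_n)+C'\gamma_{n+1}^2 .$$

By the Robbins–Siegmund theorem [15], such a nonnegative sequence converges almost surely. □

### 6.2. The rule $k_n=[\kappa(\theta_n)]$ can fail

The rule in Theorem 2 is adversarial. The simplest rule suggested by [18] can fail too: a jump of the integer part acts as a one-way valve.

Take $\Omega=\{0,1,2,3,4\}$, with transitions $0\to1\to2\to3$ and $4\to0$, and from $3$ to $0$ or $4$ with equal probabilities. This chain is irreducible and aperiodic. Put

$$f(\theta,x)=20(\mathbf 1_{x=2}-\mathbf 1_{x=0})-\tanh\theta,\qquad\kappa(\theta)=2+\tfrac12\tanh(\theta-1).$$

Then $h=-\tanh$ and $\hat\theta=0$. The rule $k_n=[\kappa(\theta_n)]$ gives $k_n=1$ if $\theta_n<1$, and $k_n=2$ otherwise. Let $\gamma_n=An^{-b}$ with $\frac12<b\le1$. All the hypotheses of [18, Theorem 2] other than (L3)-b hold, with $\mathcal L=\theta^2$ and a large constant $\mu$ in (L3)-c.

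**Proposition 2.** *In this example, if $\theta_0$ is large enough, then $\liminf\theta_n\ge1$ on every trajectory.*

*Proof.* Put $s_n=\mathbf 1_{X^n\in\{2,3,4\}}$. Then

$$\theta_{n+1}=\theta_n+\gamma_{n+1}\Big(\frac{20(s_{n+1}-s_n)}{k_n}-\tanh\theta_n\Big).$$

The sequence $(s_n)$ alternates between stretches of at most three ones and at most two zeros.

Let a stretch of ones begin at a time $n$ so large that $16\gamma_{n+5}\ge11\gamma_{n+1}$. Write $\gamma=\gamma_{n+1}$, and suppose $\theta_n\ge1+3\gamma$. The parameter stays above $1$ during this stretch. So the step on which $s$ falls to zero uses $k=2$. Up to the last time $j\le n+4$ of the following stretch of zeros, the parameter is at least

$$1+3\gamma-10\gamma-4\gamma=1-11\gamma .$$

Put $\gamma'=\gamma_{j+1}$. If $\theta_j\ge1$, then $\theta_{j+1}\ge1+9\gamma'$. If $\theta_j<1$, then $k_j=1$, and

$$\theta_{j+1}\ge1-11\gamma+19\gamma'\ge1+3\gamma'.$$

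In both cases the supposition holds again when the next stretch of ones begins. Since $f$ is bounded, a large $\theta_0$ starts the induction. □

Hence (L3)-b cannot be removed from [18, Theorem 2].

### 6.3. Rules depending on the state

On a finite space, any two run lengths can create a bias, unless the noise at the root is a martingale difference.

**Proposition 3.** *Assume (H2) and (H3), with $\Omega$ finite. Suppose that $P=P_{\hat\theta}$ is irreducible and $Pf_{\hat\theta}\neq0$. For any $k\ne k'$, there is a set $B\subset\Omega$ such that the rule "$k_n=k'$ if $X^n\in B$, and $k_n=k$ otherwise" gives $\mathbf P(\theta_n\to\hat\theta)=0$.*

*Proof.* The function $\rho=\sum_{t\ge1}P^tf_{\hat\theta}$ is nonzero and has mean zero. Since $P$ is aperiodic by (H2), the same is true of $\chi=(I-P^{k'})\rho$. Let $B\neq\emptyset$ be the set on which a suitable coordinate of $\chi$ is positive.

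On the event $\theta_n\to\hat\theta$, the conditional mean of $(\theta_{n+1}-\theta_n)/\gamma_{n+1}$ is

$$\frac1k\Big(\rho(X^n)-\mathbf E(\rho(X^{n+1})\mid\mathcal F_n)\Big)+\Big(\frac1{k'}-\frac1k\Big)(\mathbf 1_B\chi)(X^n)+o(1).$$

The first term is a telescoping term plus a martingale difference. Summing over $I(n)$ as in §5.3 shows that $\mathbf 1_B(X^n)$ is negligible on this event.

Let $J_n$ indicate a visit to $B$ during $[n,n+|\Omega|]$. It is then negligible too. But $P^k$ is irreducible, so $\mathbf E(J_n\mid\mathcal F_n)$ is bounded below when $n$ is large and $\theta_n$ is close to $\hat\theta$. The series $\sum\gamma_{n+1}(J_n-\mathbf E(J_n\mid\mathcal F_n))$ converges almost surely, as one sees by splitting it into residue classes modulo $|\Omega|+1$. This is a contradiction. □

### 6.4. Gibbs fields

The valve of §6.2 relies on the sampler being unable to stay at one state. Heat-bath samplers can do so. They also satisfy an exponential bound on $\tau$ (see [18, §2]).

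**Theorem 3.** *Consider the Gibbs model of section 2. Let $P_\theta$ preserve $\pi_\theta$, be locally Lipschitz in $\theta$ and irreducible, and have a positive diagonal. Suppose that $\tau(\theta)\le Ce^{b_0|\theta|}$ with $b_0\ge0$, and that the gains satisfy (H1) and $\gamma_{n+1}/\gamma_n\to1$. If $b>b_0$ and $k_n=[e^{b|\theta_n|}]$, with the Euclidean norm, then $\theta_n$ converges almost surely to the maximum likelihood estimator.*

*Proof.* Hypotheses (H2) and (H3) hold. Let $c_0>0$ be the radius of a ball centred at $0$ inside the convex hull of $f(\Omega)$. Then

$$\langle\theta,h(\theta)\rangle\le\log|\Omega|-\log Z_\theta\le\log|\Omega|-c_0|\theta|.$$

Proposition 1, with $\mathcal L=|\theta|^2$, gives boundedness. By Theorem 1, it remains to show that $\mathbf 1_{k_n\neq k_{n-1}}$ is negligible.

Fix $F\ge\max(1,\|f\|)$ and a radius $r>0$ at which the run length jumps. Call $n$ a *visit* if $\big||\theta_n|-r\big|\le F\gamma_n$. Every change of run length is a visit for some such radius, and a bounded trajectory meets finitely many of them. So it suffices to show that the visits for one $r$ are negligible.

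Let $n$ be a visit. Choose a sign $s$ such that $e=s\theta_n/|\theta_n|$ satisfies $\langle e,h(\theta_n)\rangle\ge0$, and put

$$\zeta_j=s(|\theta_{n+j}|-r)/\gamma_n .$$

The increments of $\zeta$ are bounded by $F$. For fixed $L$ and $j\le L$, each increment is the average of $\langle e,f\rangle$ over the corresponding run, up to an error that tends to $0$ uniformly as $n\to\infty$. Let $\rho=\sum_{t\ge1}P^t_{\theta_n}\langle e,g_{\theta_n}\rangle$. It is bounded by a constant $F_1$ depending only on the system and $r$.

*Leaving the sphere.* Some state $x$ has $\langle e,f(x)\rangle\ge c_0$. The sampler can reach $x$ within $|\Omega|$ steps and then stay there. By compactness, there are therefore $m$ and $p>0$, independent of $L$, such that for large $n$

$$\mathbf P(\zeta_m\ge F+2F_1+2\mid\mathcal F_n)\ge p .$$

*Staying away.* Work on this event, with $L\ge m$. While $\zeta_j>0$ and $j\le L$, the run length is a constant $k$. The process $Z_j=\zeta_j+\rho(X^{n+j})/k$ then has conditional drift $\langle e,h(\theta_n)\rangle+o(1)\ge-o(1)$.

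For $1\le\ell\le L$, put $M=(\ell+1)F$. Let $J$ be the first $j\ge m$ such that $\zeta_j\le F$, or $\zeta_j\ge M$, or $j=L$. For large $n$, optional stopping gives $\mathbf E(Z_J\mid\mathcal F_{n+m})\ge F+F_1+1$.

If $\zeta_m\ge M$, then $\zeta_J>F$ surely. Otherwise $Z_J\le M+F+F_1$, and $Z_J\le F+F_1$ when $\zeta_J\le F$. In either case $\zeta_J>F$ has conditional probability at least $1/M$. When $\zeta_J>F$, the first visit at or after time $n+m$ is no earlier than $n+\ell$.

*Counting visits.* Let $\sigma_1$ be the first visit, and $\sigma_{i+1}$ the first visit at or after $\sigma_i+m$. Put $G_i=\min(\sigma_{i+1}-\sigma_i,L)$. We have shown that, for large finite $\sigma_i$,

$$\mathbf E(G_i\mid\mathcal F_{\sigma_i})\ge H_L:=\sum_{\ell=1}^L\frac{p}{(\ell+1)F}.$$

The martingale $\sum_{\sigma_i<\infty}\gamma_{\sigma_i}(G_i-\mathbf E(G_i\mid\mathcal F_{\sigma_i}))$ converges. Also $\sum_{\sigma_i\in I(n)}\gamma_{\sigma_i}G_i\le1+o(1)$, since the intervals $[\sigma_i,\sigma_{i+1})$ are disjoint. Each of them contains at most $m$ visits. So the total weight of the visits in $I(n)$ has upper limit at most $m/H_L$, which tends to $0$ as $L\to\infty$. □

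## 7. Rate of convergence

**Hypothesis (H4).** *$\gamma_n=A/n$, and $\langle\theta-\hat\theta,h(\theta)\rangle\le-\Lambda|\theta-\hat\theta|^2$ near $\hat\theta$, with $2A\Lambda\inf a>1$.*

**Theorem 4.** *Consider case (R), or case (T) with $U$ finite. Let $\gamma_n=A/n$, let $\mathcal K$ be Borel, and let $\frac12<\beta<1$. The following are equivalent.*

(i) *For every system satisfying (H2)–(H4) and every rule with values in $\mathcal K$, almost every bounded trajectory satisfies $|\theta_n-\hat\theta|=O(n^{\beta-1})$.*

(ii) *Some forecaster with lag $1$ satisfies $\sum_{j\le n}|u_j-\hat u_j|=O(n^\beta)$ for every $u\in\mathcal K$.*

*Proof.* Assume (ii), and use the plans from part 1 of the proof of Theorem 1. Inequality (9) also holds in case (T) with $U$ finite, because the correctors are bounded. Thus bounded trajectories converge.

Sums of bounded martingale differences are almost surely $O(n^\beta)$. So (7) gives $T_n:=\sum_{j\le n}\xi_j=O(n^\beta)$. The sequence $z_n=\theta_n-\hat\theta-AT_n/n$ tends to $0$ and satisfies

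$$z_{n+1}=z_n+\gamma_{n+1}a(u_n)h(\hat\theta+z_n)+O(n^{\beta-2}).$$

By (H4), there is $b>\frac12$ such that $|z_{n+1}|\le(1-b/n)|z_n|+O(n^{\beta-2})$ for large $n$. Since $b>1-\beta$, induction gives $z_n=O(n^{\beta-1})$. This proves (i).

Suppose now that (ii) fails. Apply Lemma 2 with the second choice of $\mathcal N$. As in §5.5, its alternative (ii) holds for $y_n=c(u_n)$, for some coordinate $c$. Use the system and rule of §5.5 with $m=1$, and with $\Lambda$ large enough for (H4). By (10) and (11),

$$(j+1)\theta_{j+1}-j\theta_j=\big(1-A\Lambda a(u_j)\big)\theta_j+A\big(\alpha\eta_j+\alpha\bar y_je_j+N_{j+1}\big).$$

If $\theta_n=O(n^{\beta-1})$, summation gives $\sum_{j<n}\eta_j=O(n^\beta)$ almost surely. This is excluded by Lemma 2, so (i) fails. □

## 8. Conclusion

Under (H1)–(H3), and for countable sets of decisions, a Borel constraint on the adaptation guarantees the convergence of bounded trajectories for all systems exactly when it makes the decisions forecastable. Slow variation is the special case in which the forecast is "no change". For run lengths or finitely many decisions, and under (H4), the growth of the forecast errors also determines which rates $n^{\beta-1}$, $\frac12<\beta<1$, can be guaranteed.

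We have not treated samplers that are ergodic only in a weighted norm, nor the converse for uncountable sets of decisions.
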